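# Pure Equilibria of Noisy Games: Existence Bounds, with Application to Empirical Mechanism Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Empirical mechanism design often estimates equilibrium outcomes by searching the pure profiles of a game whose payoffs are measured with noise. We ask whether such a search has anything to find. Suppose that the noise is atomless and independent across payoff entries, and that its distribution for each player does not depend on the opponents' strategies. Suppose also that the underlying finite game has a pure equilibrium under every schedule of taxes on the players' own strategies, as every exact or weighted potential game does. We show that the noisy game then has a pure equilibrium with probability at least $1-1/e$, at every noise level and for any number of players and strategies. This constant is optimal. The corresponding statement for pure $\delta$-equilibria holds with constant $1/4$, by a dimension-free decoupling inequality. The tax condition is necessary for any positive bound that is uniform over taxes and noise levels. For two players and exact equilibria, it holds precisely when the players share an optimal assignment in every square subgame.

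**Categories and Subject Descriptors:** I.6 [Computing Methodologies]: Simulation and Modeling; G.3 [Probability and Statistics]

**General Terms:** Economics, Theory

**Keywords:** Empirical Mechanism Design, Random Games, Decoupling

## 1. MOTIVATION

In 2004, the organizers of the Trading Agent Competition raised storage costs in their supply-chain game to discourage early purchases, with little success. Vorobeychik, Kiekintveld, and Wellman [23] later spent more than six months of simulation asking whether any reasonable cost would have worked. One of their two methods searched for pure profiles from which no observed deviation gained more than a tolerance $\delta$. To account for noise, they computed the probability that each profile was an equilibrium and summed these probabilities.

This method needs the noisy game to have pure equilibria, or approximate ones, and it is not clear why it should. Independent errors destroy the potentials and monotone best responses on which existence theorems rest. Nor can we count on a particular equilibrium to survive, since among many deviations one may well look profitable by accident. Standard guarantees therefore let the tolerance grow with the size of the game.

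We show that this growth is often unnecessary, and that the deciding factor is the designer's own instrument. A per-unit charge on purchases is a tax on a player's own strategy. Suppose that the game has a pure $\delta$-equilibrium under *all* taxes on own strategies. Then it has one with probability at least $1/4$ under any independent atomless noise whose distribution does not depend on opponents' strategies. For exact equilibria the bound is $1-1/e$. This number is the classical limiting probability for games consisting entirely of noise [11], and it turns out to be a lower bound for every exact or weighted potential game.

We first show that sums like those in [23] are within a factor $e/(e-1)$ of the probabilities they bound. We then prove the existence results and characterize the tax condition for two players. Finally, we show that pooling symmetric profiles can weaken the guarantee, and that sampling profiles unequally can remove it.

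## 2. PRELIMINARIES

A finite game has players $i=1,\dots,m$, strategy sets $A_i$ of size at most $k$, and payoffs $u_i:A\to\mathbb R$, where $A=A_1\times\dots\times A_m$. The regret of player $i$ at a pure profile $a$ is
$$r_i(a)=\max_{b\in A_i}u_i(b,a_{-i})-u_i(a).$$
Let $\epsilon_u(a)=\max_i r_i(a)$. For $\delta\ge0$, we call $a$ a *pure $\delta$-equilibrium* if $\epsilon_u(a)\le\delta$, and a *pure equilibrium* if $\epsilon_u(a)=0$.

**DEFINITION 1.** *Profiles $a$ and $b$ are* neighbors, *written $a\sim_i b$, if they differ in coordinate $i$ and nowhere else. A* line *of player $i$ is a set $A_i\times\{a_{-i}\}$. Its* payoffs *are the numbers $u_i(\cdot,a_{-i})$.*

Each payoff entry belongs to exactly one line. A profile is a pure equilibrium when it has the highest payoff on each of the $m$ lines through it. We write $\Phi$ for the standard normal distribution function.

## 3. THE MODEL

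The *noisy game* has payoffs $U_i(a)=u_i(a)+\xi_i(a)$, where the errors $\xi_i(a)$ are atomless and mutually independent. We may read $U$ as an empirical game around true payoffs $u$ or, as in [23], as a posterior draw around sample means $u$. For $T\subseteq A$, define
$$B_\delta=\{a\in A:\epsilon_U(a)\le\delta\},\qquad Z_\delta(T)=\sum_{a\in T}\Pr\{a\in B_\delta\}.$$
We call the members of $B_\delta$ *candidates*. Given an aggregation function $\phi$, such as total purchases, the outcome estimator of [23] is the convex hull of $\phi(B_\delta)$.

**DEFINITION 2.** *The noise is* balanced *if the distribution of $\xi_i(a)$ depends only on $i$ and $a_i$.*

Normal errors with a common variance and equal sample sizes are balanced. The definition does not restrict the size of the errors.

**DEFINITION 3.** *A* tax schedule *$\tau$ consists of functions $\tau_i:A_i\to\mathbb R$. It induces the game $u^\tau_i(a)=u_i(a)-\tau_i(a_i)$. Let*
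$$\delta^*(u)=\sup_\tau\min_{a\in A}\epsilon_{u^\tau}(a).$$
*The game is* tax-proof *if $\delta^*(u)=0$, that is, if every $u^\tau$ has a pure equilibrium.*

The following classes have pure equilibria and are closed under taxes, so their members are tax-proof:

- exact and weighted potential games [15];
- supermodular games with totally ordered strategy sets [21];
- games with $A_i\subset\mathbb R$ in which $u_i$ is a function of $a_i$ and $\sum_{j\ne i}a_j$ with decreasing differences [9].

Other games have small $\delta^*$. Suppose that no single opponent can change a player's payoff by more than $\lambda$. Azrieli and Shmaya [3, Theorems 2.5 and 6.1] show that a pure $\delta$-equilibrium exists for $\delta=\lambda\sqrt{8m\log(2mk)}$, and for $\delta=2k\lambda$ if the game is anonymous. Taxes preserve both hypotheses, so these numbers also bound $\delta^*$.

## 4. PROBABILISTIC DESIGN ANALYSIS

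This section does not require balanced noise. Proofs not given in the text appear in the Appendix.

### 4.1 Accuracy of the Union Bound

**PROPOSITION 1.** *Consider a finite set and a finite family of its subsets, called lines. Suppose that each line independently selects at most one of its members as its winner. Let $p_a$ be the probability that $a$ wins every line containing it. For a set $T$, let $P$ be the probability that some $a\in T$ does so, and let $Z=\sum_{a\in T}p_a$. Then*
$$1-e^{-Z}\le1-\prod_{a\in T}(1-p_a)\le P\le\min\{1,Z\}.$$

Let the highest noisy payoff win each line. Ties have probability zero, so
$$1-e^{-Z_0(T)}\le\Pr\{B_0\cap T\ne\emptyset\}\le\min\{1,Z_0(T)\}.\tag{1}$$
The two sides differ by a factor of at most $e/(e-1)$. The same holds for incomplete data if each line is restricted to its sampled profiles.

Table 1 applies this to four sums reported in [23], under the independence assumptions made there. An entry truncated at 1, which is vacuous as an upper bound, implies a probability of at least $0.632$.

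| Storage cost | Target set | Reported bound | Implied range |
|---|---|---|---|
| 0 | $\phi<3$ | 0.158 | [0.146, 0.158] |
| 0 | $\phi<3.9$ | 0.536 | [0.414, 0.536] |
| 100 | $\phi<2.7$ | 0.146 | [0.135, 0.146] |
| 320 | $\phi<3$ | 1 | [0.632, 1] |

**Table 1: Probability that some sampled profile in the target set has no profitable sampled deviation.**

### 4.2 Bounding the Designer's Chance of Success

Let $\phi^*(\theta)$ be the set of aggregates of all equilibria, pure or mixed, under design $\theta$. The designer succeeds if $\sup\phi^*(\theta)\le\alpha$. The bound on this event in [23] accounts only for sampled pure profiles, and it assumes that $\sup\phi^*$ is Lipschitz in $\theta$. For finite games, the following bound covers all equilibria and assumes regularity only of the payoffs.

**COROLLARY 2.** *Let $\Theta=\Theta_1\cup\dots\cup\Theta_J$, with $\theta_j\in\Theta_j$, and let $\eta\ge0$. Let $U^\theta$ be random games on $A$ such that each $U^{\theta_j}$ has independent entries. Suppose that, almost surely, $\|U^\theta-U^{\theta_j}\|_\infty\le\eta/2$ for all $j$ and $\theta\in\Theta_j$. If $p_j(a)$ is the probability that every deviation from $a$ loses more than $\eta$ in $U^{\theta_j}$, then*
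$$\Pr\{\exists\theta:\sup\phi^*(\theta)\le\alpha\}\le\sum_{j=1}^J\ \prod_{a:\phi(a)>\alpha}(1-p_j(a)).$$

PROOF. Let a profile win a line of $U^{\theta_j}$ if it leads by more than $\eta$. A profile that wins all its lines is an equilibrium throughout $\Theta_j$. Apply Proposition 1 with $T=\{a:\phi(a)>\alpha\}$ and sum over $j$. □

## 5. EXISTENCE RESULTS

### 5.1 Noise and Taxes

Given balanced noise, let $\tilde\tau$ be a random tax schedule with independent entries, where $-\tilde\tau_i(a_i)$ has the distribution of $\xi_i(a)$. The noisy game draws a fresh error vector for every line. The randomly taxed game $u^{\tilde\tau}$ reuses a single vector on all lines of a player. The comparisons made at any one profile have the same distribution in both.

**LEMMA 3.** *Under balanced noise, $Z_\delta(T)$ is the expected number of pure $\delta$-equilibria of $u^{\tilde\tau}$ in $T$.*

For $\delta=0$ we can combine this with (1). For $\delta>0$, however, the lower bound in (1) fails. Take one player, let $T$ consist of $K$ strategies with equal means and negligible variance, and add a rival strategy with a higher mean and unit variance. The members of $T$ become candidates together, so $Z_\delta(T)$ is about $K$ times the probability that any does.

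The next theorem overcomes this clustering.

**THEOREM 4.** *Let $X=(X_1,\dots,X_m)$ have independent coordinates. For each $i$ and $a_{-i}$, let $X_{i,a_{-i}}$ be a copy of $X_i$, with all copies independent, and put $X^a=(X_{1,a_{-1}},\dots,X_{m,a_{-m}})$. For any measurable sets $F_a$, $a\in A$,*
$$\Pr\{\exists a:X^a\in F_a\}\ge\tfrac14\Pr\{\exists a:X\in F_a\}.$$

The constant cannot exceed $(1-1/e)^2\approx0.40$. To see this, take two players, let $X_1$ and $X_2$ be uniform on $\{1,\dots,k\}$, and let $F_{(r,c)}=\{(c,r)\}$. The event on the right is certain, whereas the event on the left has probability $(1-(1-1/k)^k)^2$.

We can now state the main result.

**THEOREM 5.** *Consider any finite game with balanced noise, and any $T\subseteq A$. Let $q_\delta(T)$ be the probability that $u^{\tilde\tau}$ has a pure $\delta$-equilibrium in $T$. Then*
$$\Pr\{B_0\cap T\ne\emptyset\}\ge1-e^{-q_0(T)},$$
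*and, for every $\delta\ge0$,*
$$\Pr\{B_\delta\cap T\ne\emptyset\}\ge\tfrac14\,q_\delta(T).$$

A designer who varies taxes wants a guarantee that covers all of them. Let $G_\delta(u)$ be the infimum, over tax schedules $\tau$ and balanced noise, of the probability that $u^\tau+\xi$ has a pure $\delta$-equilibrium.

**COROLLARY 6.** *For every finite game and every $\delta\ge0$:*

1. *If $\delta<\delta^*(u)$, then $G_\delta(u)=0$.*
2. *If $\delta\ge\delta^*(u)$, then $G_\delta(u)\ge1/4$.*
3. *If $u$ is tax-proof, then $G_0(u)\ge1-1/e$. No larger constant holds for all tax-proof games.*

PROOF. For the first part, choose $\tau$ with $\min_a\epsilon_{u^\tau}(a)>\delta$ and use normal noise with variance tending to zero. For the others, note that $\delta^*(u^\tau)=\delta^*(u)$, so Theorem 5 applies with $q_\delta(A)=1$. The zero game is tax-proof. With two players and i.i.d. noise, its probability of having a pure equilibrium tends to $1-1/e$ as both strategy sets grow [11]. □

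### 5.2 Choosing the Tolerance

Under normal noise, a small increase in the tolerance raises the probability of existence to any desired level.

**PROPOSITION 7.** *Let the noise be balanced, mean-zero, and normal, with variances at most $\sigma^2$. Let $0<\beta<1$.*

*(a) With probability at least $1-\beta$,*
$$\min_a\epsilon_U(a)\le\delta^*(u)+\sigma\left(1+2\sqrt{\ln(1/\beta)}\right).$$

*(b) For each $\delta\ge0$, with probability at least $1-\beta$, the regrets in $u$ of every $a\in B_\delta$ satisfy*
$$\frac1m\sum_i(r_i(a)-\delta)_+^2\le4\sigma^2\left(\ln k+\frac{\ln(1/\beta)}m\right).$$

The excess over $\delta^*$ in (a) involves neither $m$ nor $k$. Part (b) is a routine complement: a candidate need not be an equilibrium of $u$, but its regrets are controlled on average.

Having a pure equilibrium is not enough for such a guarantee. Take $m\ge3$ players with strategies $\{0,1\}$. The neighbor graph on the nonzero profiles is connected and contains a cycle, so it has an orientation in which every vertex has an outgoing edge. Assign payoffs so that each oriented deviation gains $L$, and make every player indifferent at the zero profile. That profile is an equilibrium. Under i.i.d. $N(0,\sigma^2)$ noise, as $L\to\infty$, the smallest noisy regret becomes the positive part of a maximum of $m$ independent $N(0,2\sigma^2)$ variables. This grows like $2\sigma\sqrt{\ln m}$.

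When payoffs are bounded and the tolerance exceeds $\delta^*$ by a fixed amount, additional players help.

**PROPOSITION 8.** *Fix $k\ge2$, $\sigma>0$, and $0\le\delta_0<\delta$. There is $\rho>1$ with the following property. If each of $m$ players has $k$ strategies, payoffs lie in $[0,1]$, $\delta^*(u)\le\delta_0$, and the noise is i.i.d. $N(0,\sigma^2)$, then*
$$\Pr\{B_\delta=\emptyset\}\le mk\rho^{-m}.$$

### 5.3 Two-Player Games

A *square subgame* is a nonempty set $R\times C\subseteq A_1\times A_2$ with $|R|=|C|$. An *assignment* in it is a set of cells containing exactly one from each row and each column. An assignment is *optimal for player $i$* if it maximizes the sum of $u_i$ over its cells.

**THEOREM 9.** *A finite two-player game is tax-proof if and only if every square subgame has an assignment that is optimal for both players.*

This places two familiar existence conditions under one criterion. In an exact potential game, the players rank all assignments alike. In a supermodular game with totally ordered strategies, the increasing assignment is optimal for both. The general condition is harder to check.

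**PROPOSITION 10.** *Deciding whether a two-player game with rational payoffs is tax-proof is coNP-complete, even when the two payoff matrices differ in only one entry.*

### 5.4 Pooled and Unequal Samples

In a symmetric game, a player using strategy $j$ against a multiset $b$ of opposing strategies receives a payoff $v(j,b)$. Analysts usually keep one estimate for each pair $(j,b)$. We model this by *pooled noise*, which adds an independent $N(0,\sigma^2)$ error to each $v(j,b)$.

**PROPOSITION 11.** *Fix $m\ge2$ and $\sigma>0$. Under pooled noise, every symmetric tax-proof game with $m$ players has a pure equilibrium with probability at least $1-e^{-1/m!}$. When the number of strategies is unrestricted, this constant is optimal even among congestion games.*

For six players the constant is about $0.0014$. Unequal sampling can remove the guarantee entirely.

**PROPOSITION 12.** *Fix sample sizes $n<n'$ and $\beta>0$. Suppose that each observation of a payoff has an independent standard normal error. There are a two-player common-payoff game and an allocation of $n$ or $n'$ samples to each profile for which the game of sample means has a pure equilibrium with probability less than $\beta$.*

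The study in [23] exploited symmetry and used between five and ten runs per profile. We also do not know whether its game is tax-proof. Corollary 6 is therefore a guide to planning such experiments, and we make no claim that it applies to that data set.

## 6. RELATED WORK

Statistical analyses of empirical games typically approximate all payoffs uniformly and conclude that true equilibria are approximate empirical equilibria [2, 6, 22]. These results recover every equilibrium, with sample sizes logarithmic in the number of payoff entries. Proposition 7(a) concerns only the existence of a candidate, and for tax-proof games it needs no such factor.

The limit $1-1/e$ for games with i.i.d. payoffs is due to Goldberg, Goldman, and Newman [11]. The closest later models are those of Rinott and Scarsini [17] and Mimun, Quattropani, and Scarsini [14], which interpolate between i.i.d. games and *random* common-payoff games. Pradelski and Tarbush [16] establish asymptotic existence of pure approximate equilibria in several random models. Their method derives existence from the expected count and local dependence, as our Proposition 8 does. Theorem 5 differs from these results in holding around every fixed game, at every size. Random games with shared payoff entries have been studied in the symmetric case by Stanford [20] and on graphs by Daskalakis, Dimakis, and Mossel [7].

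Several of our ingredients are known. Proposition 1 is an instance of the negative dependence of balls in bins [10], and its events have the extremal structure studied by Shearer [19]. We claim only its application here. The resulting factor $1-1/e$ is a correlation gap in the sense of [1]. Perturbations attached to a player's own strategies are central to the analysis of potential and supermodular games by Hofbauer and Sandholm [13]. Theorem 9 uses assignment duality [18]; for the ordinal structure of locally minimal bimatrix games without pure equilibria, see [5].

The classical decoupling inequalities for U-statistics [8] have constants that depend on the order of the statistic. Similarly, applying the correlation gap to one player at a time would give $(1-1/e)^m$ in Theorem 4. We know of no earlier dimension-free inequality of this form.

## 7. CONCLUSION

Under balanced independent noise, the number $\delta^*(u)$ determines whether a pure-profile search can be assured a positive chance of having something to find. Below this tolerance, no positive guarantee holds across taxes and noise levels. At or above it, a candidate exists with probability at least $1/4$, and with probability at least $1-1/e$ in a tax-proof game.

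We have not determined the best constant in Theorem 4, which lies between $1/4$ and $(1-1/e)^2$. Our structural characterization of tax-proof games is limited to two players. The results also concern existence alone and do not bound the time a search takes to reach a candidate.

## APPENDIX

## A. PROOFS

### A.1 Proof of Proposition 1

The upper bound is subadditivity. For the lower bound, let $E_a$ be the event that $a$ wins all its lines, and let $V_S$ be the event that no $E_b$ with $b\in S$ occurs.

Fix $a\notin S$ with $p_a>0$. Draw all the winners, and then overwrite the winner of every line containing $a$ by $a$. By independence, the result has the distribution of the winners conditional on $E_a$.

If $b\ne a$ wins all its lines afterward, then none of those lines was overwritten, so $b$ also won them before. Overwriting therefore preserves $V_S$, which gives $\Pr(V_S\mid E_a)\ge\Pr(V_S)$. Hence
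$$\Pr(V_{S\cup\{a\}})=\Pr(V_S)-p_a\Pr(V_S\mid E_a)\le(1-p_a)\Pr(V_S).$$
The inequality between the outer terms is trivial if $p_a=0$. By induction, $\Pr(V_T)\le\prod_{a\in T}(1-p_a)\le e^{-Z}$. □

### A.2 Proof of Lemma 3

Put $X_i=-\tilde\tau_i\in\mathbb R^{A_i}$ and $X_{i,a_{-i}}=\xi_i(\cdot,a_{-i})$. Since the noise is balanced, the latter vectors are independent copies of $X_i$. Define $X$ and $X^a$ as in Theorem 4, and let
$$F_a=\{x:\ u_i(b,a_{-i})+x_i(b)\le u_i(a)+x_i(a_i)+\delta\ \text{ for all } i \text{ and } b\in A_i\}.\tag{2}$$
Then $a\in B_\delta$ exactly when $X^a\in F_a$, and $a$ is a $\delta$-equilibrium of $u^{\tilde\tau}$ exactly when $X\in F_a$. Since $X^a$ and $X$ have the same distribution, summing over $a\in T$ proves the lemma. □

### A.3 Proof of Theorem 4

Let $q=\Pr\{\exists a:X\in F_a\}$, and assume $q>0$. Order $A$ arbitrarily and define the disjoint sets $E_a=F_a\setminus\bigcup_{b<a}F_b$. Let
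$$\mu(a)=\Pr\{X\in E_a\},\qquad Y_a=\mathbf 1\{X^a\in E_a\},\qquad Y=\sum_aY_a.$$
Then $\mathbb EY=\sum_a\mu(a)=q$, and it suffices to show that $\Pr\{Y>0\}\ge q/4$.

If $a$ and $b$ differ in at least two coordinates, then $X^a$ and $X^b$ share no variable, so $Y_a$ and $Y_b$ are independent. Thus
$$\mathbb EY^2\le q+q^2+D,\qquad D=\sum_a\sum_i\sum_{b\sim_ia}\mathbb E[Y_aY_b].\tag{3}$$

**Claim:** $D\le2q$.

Define
$$f_{i,a}(x)=\Pr\{(x,X_{-i})\in E_a\},\qquad g_{i,a}(x)=\sum_{b\sim_ia}f_{i,b}(x).$$
Because the sets $E_b$ are disjoint, $0\le g_{i,a}\le1$.

If $a\sim_ib$, then $X^a$ and $X^b$ share only their $i$th variable. Conditioning on it gives
$$\mathbb E[Y_aY_b]=\mathbb E[f_{i,a}(X_i)f_{i,b}(X_i)]=\mathbb E[\mathbf 1\{X\in E_a\}f_{i,b}(X_i)].$$
Therefore $D=\mathbb EH$, where
$$H=\sum_a\mathbf 1\{X\in E_a\}\sum_ig_{i,a}(X_i).$$

At most one indicator in $H$ is nonzero. Square $H$, use $g_{i,a}^2\le g_{i,a}$ on the diagonal terms, and drop the indicators from the other terms. This yields
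$$H^2\le H+\sum_a\sum_{i\ne j}g_{i,a}(X_i)\,g_{j,a}(X_j).$$
Since $X_i$ and $X_j$ are independent,
$$\mathbb EH^2\le D+\sum_a\sum_{i\ne j}\sum_{b\sim_ia}\sum_{c\sim_ja}\mu(b)\mu(c).$$

In each term of this sum, $b$ and $c$ differ in exactly the coordinates $i$ and $j$. An ordered pair $(b,c)$ thus allows at most two choices of $(i,j)$. Each choice determines $a$, which is $b$ with its $i$th coordinate replaced by $c_i$. It follows that
$$\mathbb EH^2\le D+2q^2.$$

Finally, $H$ vanishes outside an event of probability $q$. By the Cauchy–Schwarz inequality,
$$D^2\le q\,\mathbb EH^2\le qD+2q^3\le qD+2q^2.$$
Thus $(D-2q)(D+q)\le0$, which proves the claim.

By (3), $\mathbb EY^2\le4q$. Hence $\Pr\{Y>0\}\ge(\mathbb EY)^2/\mathbb EY^2\ge q/4$. □

### A.4 Proof of Theorem 5

By Lemma 3, $Z_0(T)\ge q_0(T)$, so the first inequality follows from (1). For the second, apply Theorem 4 to the variables of Section A.2, using the sets (2) for $a\in T$ and $F_a=\emptyset$ for $a\notin T$. □

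### A.5 Proof of Proposition 7

We use the Gaussian isoperimetric inequality [4] in the following form. If $h$ is a $K$-Lipschitz function of a standard normal vector and $\Pr\{h\le x\}\ge\Phi(y)$, then $\Pr\{h\le x+Kt\}\ge\Phi(y+t)$ for all $t\ge0$.

Regard $h=\min_a\epsilon_U(a)$ as a function of the standardized errors. Each deviation gain is $\sqrt2\sigma$-Lipschitz, and taking maxima and minima preserves this property. By Corollary 6,
$$\Pr\{h\le\delta^*(u)\}\ge1/4>\Phi(-1/\sqrt2).$$
Take $t=1/\sqrt2+z$ with $z=\sqrt{2\ln(1/\beta)}$. Since $1-\Phi(z)\le e^{-z^2/2}=\beta$, part (a) follows.

For (b), consider a player with $r_i(a)>\delta$. If $a\in B_\delta$, then noise has reduced the gain from that player's best deviation by at least $r_i(a)-\delta$. The reduction is normal with mean zero and variance at most $2\sigma^2$. Independence across players gives
$$\Pr\{a\in B_\delta\}\le\exp\Big(-\sum_i(r_i(a)-\delta)_+^2/(4\sigma^2)\Big).$$
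For a profile violating the inequality in (b), this is less than $\beta k^{-m}$. There are at most $k^m$ profiles. □

### A.6 Proof of Proposition 8

For $v\in[0,1]^k$, let $p_\delta(j,v)$ be the probability that strategy $j$ is within $\delta$ of the best on a noisy line with means $v$. The ratio $p_\delta(j,v)/p_{\delta_0}(j,v)$ is continuous in $v$. It exceeds 1 because $k\ge2$ and the noise has a positive density. By compactness, its minimum $\rho$ over $j$ and $v$ also exceeds 1.

Multiplying over the $m$ lines through each profile and applying Lemma 3, we obtain
$$Z_\delta(A)\ge\rho^mZ_{\delta_0}(A)\ge\rho^m.$$
The events $\{a\in B_\delta\}$ and $\{b\in B_\delta\}$ are independent unless $b$ is $a$ or one of its $m(k-1)$ neighbors. Hence $\operatorname{Var}|B_\delta|\le mkZ_\delta(A)$. Chebyshev's inequality gives $\Pr\{B_\delta=\emptyset\}\le mk/Z_\delta(A)\le mk\rho^{-m}$. □

### A.7 Proof of Theorem 9

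**Claim:** If $u$ is not tax-proof, then in some square subgame each player has a unique optimal assignment, and the two assignments differ.

The schedules under which no pure equilibrium exists form a nonempty open set. We may therefore choose one under which all best responses are unique. Alternating best responses eventually enter a cycle with distinct rows $r_1,\dots,r_h$ and distinct columns $c_1,\dots,c_h$. Here $c_t$ is the best response to $r_t$ and $r_{t+1}$ is the best response to $c_t$, with indices modulo $h$. There is no pure equilibrium, so $h\ge2$.

In this subgame, the assignment $\{(r_{t+1},c_t)\}$ selects the unique maximum of $u_1^\tau$ in each column. It is therefore uniquely optimal for $u_1^\tau$. Likewise, $\{(r_t,c_t)\}$ is uniquely optimal for $u_2^\tau$. A player pays the same total tax in every assignment, so these assignments are uniquely optimal for $u_1$ and $u_2$ as well. This proves the claim, and with it the sufficiency of the condition.

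For necessity, suppose that some square subgame has no common optimal assignment, and let $R\times C$ be a smallest one. Its size is at least two. The vertices of the assignment linear program are the assignments. Strict complementarity [12] thus supplies numbers $x_r$ and $y_c$ with
$$u_1(r,c)\le x_r+y_c\qquad(r\in R,\ c\in C),$$
where equality holds exactly on cells belonging to some assignment optimal for player 1.

Set $\tau_1(r)=x_r$ on $R$, and tax the other rows enough to make them strictly dominated. Against $c\in C$, row $r$ is then a best response exactly when $(r,c)$ belongs to an assignment optimal for player 1. Define $\tau_2$ in the same way, with rows and columns exchanged.

A pure equilibrium of $u^\tau$ would be a cell $(r,c)\in R\times C$ that belongs to an optimal assignment for each player. By minimality, the subgame obtained by deleting $r$ and $c$ has a common optimal assignment. Adding $(r,c)$ to it gives an assignment that, for both players, is best among those containing $(r,c)$. It is therefore optimal for both in $R\times C$, a contradiction. So $u^\tau$ has no pure equilibrium. □

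### A.8 Proof of Proposition 10

The claim in Section A.7 gives a certificate that a game is not tax-proof, and unique optimality of an assignment can be checked in polynomial time. The problem is thus in coNP.

For hardness, take an instance of Subset Sum with positive integers $w_1,\dots,w_n$, where $n\ge2$, and positive integer target $W$. Write $w(S)=\sum_{t\in S}w_t$. Use rows $r_0,\dots,r_n$, a column $c_0$, and columns $c_t,c_t'$ for $1\le t\le n$.

Call a cell *open* if it joins $c_t$ or $c'_t$ to $r_{t-1}$ or $r_t$, or if it joins $c_0$ to $r_0$ or $r_n$. Set
$$u_1(r_t,c_t)=w_t\quad(1\le t\le n),\qquad u_1(r_n,c_0)=W+\tfrac12,$$
and give the other open cells payoff zero. Give the remaining cells the distinct payoffs $-M,-2M,-4M,\dots$, where $M=\sum_tw_t+W+2$. Let $u_2=u_1$, except that $u_2(r_0,c_0)=1$. The construction has polynomial size.

Suppose that $w(S)=W$. Keep all rows, the column $c_0$, the columns $c_t$ for $t\in S$, and the columns $c'_t$ for $t\notin S$. The open cells of this subgame form one cycle, which supports two assignments. The one containing $(r_0,c_0)$ is worth $W$ to player 1 and $W+1$ to player 2. The other is worth $W+\frac12$ to both. All remaining assignments have negative value, so by Theorem 9 the game is not tax-proof.

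Conversely, suppose that the game is not tax-proof. Take the distinct unique optima from the claim, and choose an alternating cycle in their symmetric difference. Let $P$ and $Q$ be its cells from the optima of players 1 and 2, respectively. Exchanging cells along the cycle shows that $u_1(P)>u_1(Q)$ and $u_2(Q)>u_2(P)$. Hence $(r_0,c_0)\in Q$ and
$$0<u_1(P)-u_1(Q)<1.$$

A nonempty signed sum of distinct powers of two is a nonzero integer. By the choice of $M$, the cycle therefore uses only open cells. Since it passes through $c_0$, it passes through exactly one of $c_t,c'_t$ for every $t$. Let $S$ record where it uses $c_t$. Then $0<W+\frac12-w(S)<1$, so $w(S)=W$. □

### A.9 Proof of Proposition 11

Represent profiles by multisets $c$ of size $m$, with multiplicities $c_j$. Each multiset $b$ of size $m-1$ defines a line $\{b+j\}_j$, and these lines select their winners independently. Let $p(j\mid b)$ be the probability that $j$ is the noisy best response to $b$. The sum in Proposition 1 satisfies
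$$Z=\sum_c\prod_{j:c_j>0}p(j\mid c-j)\ \ge\ \sum_c\prod_{j:c_j>0}p(j\mid c-j)^{c_j}\ \ge\ \frac1{m!}\sum_{a\in A}\prod_ip(a_i\mid a_{-i}),$$
because a multiset has at most $m!$ orderings. The last sum is $Z_0(A)$ for unpooled $N(0,\sigma^2)$ noise, which is at least 1 by Lemma 3. Proposition 1 gives the bound.

For optimality, take $k\ge m$ strategies and the congestion game $v(j,b)=-Lb_j$. As $L\to\infty$, the best response to $b$ becomes uniform among the strategies absent from $b$. In this limit, only the $\binom km$ profiles without repeated strategies can be equilibria, each with probability $p=(k-m+1)^{-m}$.

Each such profile shares a line with $m(k-m)$ others, which is a vanishing fraction as $k\to\infty$. Profiles that share a line cannot both be equilibria. Profiles that pairwise share no line are equilibria independently. For each fixed $s$, the $s$th factorial moment of the number of equilibria is therefore
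$$(1-o(1))\left(\binom km p\right)^s\longrightarrow(1/m!)^s.$$
The number of equilibria thus converges in distribution to a Poisson variable with mean $1/m!$, and the existence probability tends to $1-e^{-1/m!}$. □

### A.10 Proof of Proposition 12

Give player 1 the rows 1 and 2. Give player 2 a total of $2k$ columns, with $k$ of type 1 and $k$ of type 2. Call a profile *matched* if the column's type equals the row. Matched profiles pay both players 0 and are sampled $n$ times. The other profiles pay both players $\mu>0$ and are sampled $n'$ times.

Fix a row, and let $\pi_k$ be the probability that player 2's empirical best response to it is unmatched. If the response is matched, then player 1, whose errors are independent of player 2's, prefers to stay with probability $\Phi(-\mu/s)$, where $s^2=1/n+1/n'$. Summing over the two rows,
$$\Pr\{B_0\ne\emptyset\}\le2\pi_k+2\Phi(-\mu/s).$$

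Choose $\mu$ so that the second term is less than $\beta/2$. After division by $\sqrt{2\ln k}$, player 2's best matched and unmatched payoffs in a row converge in probability to $1/\sqrt n$ and $1/\sqrt{n'}$, respectively. Since $n<n'$, we have $\pi_k\to0$. Taking $k$ large completes the proof. □
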